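# Neural Collapse Costs Exactly Two ReLU Layers More than Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

On Gaussian XOR, aligned two-layer ReLU features classify without collapsing, and one more layer produces collapse. We ask how many extra layers collapse needs in general, and show that the answer is exactly two. Two layers of width two turn any binary classifier with positive margin into an exactly collapsed network. One layer is not enough. For every $L\ge2$ we construct data that a polynomial-size depth-$L$ network classifies, but on which depth $L+1$ needs exponentially many neurons to reach bounded NC1, whatever the weights. It also needs exponentially larger norm, whatever the width. A separation already appears for a majority vote of Gaussian XORs, whose classes are far apart. There, four layers collapse at norm $O(\sqrt d)$, whereas three layers need norm $\Omega(d^{3/4})$ for NC1 below an absolute constant and $e^{\Omega(d)}$ for exact collapse. On both data sets, global minimizers of the loss with weight decay fail to collapse, however wide the network.

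## 1. Introduction

Neural collapse is the concentration of last-layer features at their class means, which in turn form a symmetric configuration [12]. When the features are free variables, collapse is optimal [9, 19]. This model is usually justified by the belief that a network expressive enough to fit the labels can also arrange its features as it likes. For actual networks, collapse has been proved on orthogonally separable data [8] and for architectures that end in several linear layers [7, 18].

Two papers study how collapse depends on depth and on the data. Hong and Ling [6] show that two-layer networks can fail to collapse at every width, while three-layer networks collapse a generic training set once their width sufficiently exceeds the sample size. Our starting point is [2], which studies Gaussian XOR. There, aligned two-layer features have NC1 close to 2, and a third layer of constant width lowers NC1 to the order of the noise variance. That paper concludes that discriminative features and collapsed features are different things. It leaves open how far apart they are: if a small network of depth $L$ classifies the data, at what depth can a small network collapse them?

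The XOR example suggests $L+1$. We prove that the answer is $L+2$. A ReLU is flat on only one side, so one new layer removes the variation of only one class. The main work is to show that no redesign of the earlier layers, with any number of neurons, can cheaply remove the variation of the other class.

The closest technique is Safran's depth hierarchy for $L_2$ approximation [15], which builds on [16]. It places small copies of a hard function in general position, so that the first layer of a narrow network is affine on most copies. Our width bound adapts that argument to NC1. Counting neurons says nothing about arbitrarily wide networks, which are the ones that free features are meant to model. For these, separations in norm are known between depths two and three [11, 13]. We handle every depth by bounding how fast the distance from an affine function grows from layer to layer. In our examples the label itself is easy at depth $L+1$: a small network outputs it exactly. Only the collapse of the hidden features is hard.

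**Contributions.** First, we prove NC1 lower bounds for one extra layer at every depth, with no assumption on alignment or training, and match them with a construction that uses two. Second, a different argument, based on Fourier and complex analysis, separates three layers from four on a vote of Gaussian XORs. Third, we deduce that optimal training with weight decay does not collapse these data.

## 2. Model and NC1

**Gaussian mixtures.** Let $Z\subset\mathbb R^d$ be a finite set with balanced labels $y:Z\to\{\pm1\}$. A sample is
$$x=z+\tau\xi,\qquad z\sim\mathrm{Unif}(Z),\qquad \xi\sim\mathcal N(0,I_d),$$
with the clean label $y=y(z)$. We allow $\tau=0$, in which case all quantities are empirical quantities of the training set $Z$.

**The XOR vote.** Let $d=2n$ and $z=(z',z'')\in\{\pm1\}^n\times\{\pm1\}^n$. Each pair $(z_i',z_i'')$ is one of the four XOR centers and casts the vote $z_i'z_i''$. Set
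$$S=\sum_{i=1}^n z_i'z_i'',\qquad Z=\{z:|S|\ge\sqrt n\},\qquad y=\operatorname{sign}S .$$
For $n=1$ this is planar Gaussian XOR. In general the label is the Gap-Hamming function [5].

**ReLU networks.** Let $\varphi(t)=\max\{t,0\}$. A network of depth $L$ is
$$f(x)=a^\top h(x)+b,\qquad h=h_{L-1},\qquad h_\ell=\varphi(W_\ell h_{\ell-1}+b_\ell),\qquad h_0=x .$$
We call $h$ its feature map. Biases are unrestricted, so the lower bounds include bias-free networks. Put
$$\Pi(h)=\prod_\ell\|W_\ell\|_F,\qquad \Pi(f)=\|a\|\,\Pi(h).$$
The weight-decay penalty $\|a\|^2+\sum_\ell\|W_\ell\|_F^2$ is at least $L\,\Pi(f)^{2/L}$. If $\Pi(f)>0$, rescaling the layers attains this value without changing $f$.

**NC1.** Let $\mu_y$ be the class means of $h$. Since the classes are balanced, the within-class and between-class covariances satisfy
$$\operatorname{Tr}\Sigma_W=\mathbb E\|h-\mu_y\|^2,\qquad \operatorname{Tr}\Sigma_B=\|\mathbb E[yh]\|^2 .$$
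Define
$$\mathrm{NC1}(h)=\frac{\operatorname{Tr}\Sigma_W}{\operatorname{Tr}\Sigma_B},\qquad \kappa(h)=\frac{\Pi(h)}{\sqrt{\operatorname{Tr}\Sigma_B}},$$
both being infinite if $\Sigma_B=0$. The first is the metric of [2]. The second is the norm spent per unit of class separation. By Cauchy–Schwarz, if $\Sigma_B\ne0$, every classifier built on $h$ satisfies
$$\Pi(f)\ge|\mathbb E[yf]|\,\kappa(h).\tag{1}$$

## 3. NC1 Lower Bounds for One Extra Layer

**Theorem 1 (Every depth).** There is an absolute constant $C$ with the following property. Let $L\ge2$ and $m\ge2$ be integers, let $d=1+(L-1)m$, and suppose $m\ge CL\log d$. Then there is an explicit balanced set $Z\subset\mathbb R^d$ such that:

(a) A depth-$L$ network $f_0$ of width at most $5d^3$ has $yf_0\ge1$ on $Z$.

(b) For every $\tau\ge0$, every depth-$(L+1)$ network with $\mathrm{NC1}(h)\le m/C$ satisfies both
$$\#\text{neurons}\ge e^{m/10}\qquad\text{and}\qquad \kappa(h)\ge e^{m/20}\,\Pi(f_0).$$

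For fixed $L$, the NC1 of subexponential-size networks of depth $L+1$ therefore grows at least linearly in $d$.

The proof is in Appendix A. The data lie on short segments that cross the decision boundary, with points at many distances from it. The segments are nested so that, in a network of moderate width or moderate norm, the last pre-activations are nearly affine on a typical segment. One ReLU of an affine function cannot make near and far points look alike on both sides of the boundary.

These segments have length $e^{-O(d)}$. An exponential scale also appears in [15], and depth separations for more regular data face circuit-complexity barriers at large depth [17]. The next theorem shows that the phenomenon does not depend on a small margin. In the XOR vote, centers with different labels are at distance at least $2n^{1/4}$.

**Theorem 2 (The XOR vote).** There are absolute constants $c,C>0$ such that the following hold for the XOR vote with $d\ge C$ and any $\tau\ge0$.

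(a) A two-layer network $f_0$ of width $2d$ has $\Pi(f_0)=8\sqrt d$ and
$$\mathbb P(yf_0(x)<1)\le p_\tau:=d\,e^{-1/(16\tau^2)},\qquad p_0:=0 .$$

(b) If $0<\varepsilon\le c$, every three-layer network, of any width, with $\mathrm{NC1}(h)\le\varepsilon$ satisfies
$$\kappa(h)\ge c\,d^{3/4}\qquad\text{and}\qquad \kappa(h)\ge \frac{c}{\sqrt d}\,\min\{\varepsilon^{-c},e^{cd}\}.$$

The proof is in Appendix B. Collapse forces some pre-activation to be nearly constant on one class and smaller on the other. We bias the votes by a parameter $r$. Averages then become analytic functions of $r$, with size controlled by the norm, and such functions cannot change their behavior abruptly at $r=0$.

**Remark 3.** The constants are not optimized, and the proof gives a very small $c$. We do not claim that the exponent $3/4$ is sharp.

## 4. A Construction with Two Extra Layers

**Proposition 4 (Two layers suffice).** Let $f$ have depth $L$, and suppose $p=\mathbb P(yf(x)<1)\le1/4$. Then
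$$h=\big(\varphi(1-\varphi(1-f)),\ \varphi(1-\varphi(1+f))\big)$$
is the feature map of a depth-$(L+2)$ network with four more neurons than $f$, and
$$\mathrm{NC1}(h)\le16p,\qquad \kappa(h)\le6\,\Pi(f).$$

The proof is in Appendix C. With Theorem 1, this shows that the worst-case cost of collapse is exactly two layers, whether size is measured by neurons or by norm.

For the XOR vote with the noise scaling $\tau=\sigma/\sqrt d$ of [2], four layers reach $\mathrm{NC1}\le16d\,e^{-d/(16\sigma^2)}$ with $\kappa\le48\sqrt d$ when $d$ is large. By Theorem 2, three layers need $\kappa\ge e^{\Omega_\sigma(d)}$ to match this value.

**Remark 5.** Two layers also suffice for several classes. If the logits $f_k$ have margin one, the features $h_k=\varphi\big(1-\sum_{j\ne k}\varphi(1+f_j-f_k)\big)$ are one-hot.

In the binary case, normalization can replace the second layer. The vector $(\varphi(f),\varphi(-f))$ divided by its norm is one-hot whenever $yf>0$; a similar effect is noted in [8]. Our lower bounds therefore show that normalizing the features can save an exponential factor at fixed depth. This agrees with the benefit of normalization in the experiments of [2].

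## 5. Consequences for Weight Decay

Consider the objective
$$\mathbb E\,\psi(yf(x))+\lambda\Big(\|a\|^2+\sum_\ell\|W_\ell\|_F^2\Big),\qquad\lambda>0,$$
over networks with one more layer than $f_0$. The widths are arbitrary, provided they are at least those of $f_0$ and the last hidden width is at least two.

**Corollary 6 (Optimal networks do not collapse).** Let $\tau=0$ and let $\psi:\mathbb R\to\mathbb R$ be convex. For every $\lambda>0$, every global minimizer has $\mathrm{NC1}>m/C$ on the data of Theorem 1. On the XOR vote with $d$ sufficiently large, every global minimizer has $\mathrm{NC1}>c$. For the logistic loss, the latter statement also holds for $\tau>0$ whenever $\lambda>p_\tau^{2/3}$.

The proof is in Appendix C. For $\tau=\sigma/\sqrt d$, the condition on $\lambda$ excludes only exponentially small values. Thus the prediction of the unconstrained features model fails at arbitrarily large width, although the architecture can output the training labels exactly. Whether training finds a collapsed solution at depth $L+2$ is a separate question, which we do not address.

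## Appendix A. Proof of Theorem 1

We construct the data, prove a one-dimensional obstruction, and reduce to it one layer at a time. Throughout, $C$ is taken sufficiently large.

Both this appendix and the next use a path norm, in the spirit of [10]. For a first-layer pre-activation $g=w^\top x+b$, set $P(g)=\|w\|$. For $g=b+\sum_ic_i\varphi(g_i)$, set $P(g)=\sum_i|c_i|P(g_i)$. Then $g$ is $P(g)$-Lipschitz. Applying Cauchy–Schwarz in each layer gives
$$\sum_{g\text{ in the last hidden layer}}P(g)^2\le\Pi(h)^2.\tag{2}$$

**The data.** The standard BCH construction [1] gives an integer $q\in[d,4d^2]$ and a map $\rho:\{0,\dots,q-1\}\to\{\pm1\}^d$ with the following property. For uniform $i$, the coordinates of $\rho(i)$ are uniform signs, and any four are independent.

Let $\gamma:[0,1]\to[-1,1]^d$ be the continuous curve with $\gamma(0)=0$ and velocity $\rho(i)$ on $(i/q,(i+1)/q)$. Set
$$\delta=\frac1{q2^m},\qquad J=\lceil m/100\rceil,\qquad D_k=1+km,\qquad Q_k=[-d,d]^{D_k},\qquad R=d^{3/2}.$$
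For $k\le L-1$, all points of $Q_k$ have norm at most $R$.

Let $t^1,\dots,t^{L-1}$ be independent and uniform on $\{0,\delta,\dots,1-\delta\}^m$. Let $\Gamma_k(t)$ consist of the first $D_{k-1}$ coordinates of $\sum_{j=1}^m\gamma(t_j)$. Define random affine maps
$$A_k:Q_{k-1}\to Q_k,\qquad A_k(u)=\big(\Gamma_k(t^k)+\delta u,\ t^k\big).$$
The image lies in $Q_k$ because $m+\delta d\le m+1\le d$.

Independently, let $s$ be uniform on $\{\pm2^{-j}:0\le j<J\}$. Put
$$z=A_{L-1}\circ\cdots\circ A_1(s),\qquad y=\operatorname{sign}s .$$
The point $z$ determines $s$ and all $t^k$. It is therefore uniform on a balanced finite set $Z$.

**Proof of part (a).** The map $(u,t)\mapsto(u-\Gamma_k(t))/\delta$ inverts $A_k$ for every value of $t^k$. With $\rho(-1)=0$,
$$\gamma(t)=\sum_{i=0}^{q-1}\big(\rho(i)-\rho(i-1)\big)\varphi(t-i/q),\qquad u=\varphi(u)-\varphi(-u).$$
The inverse thus needs one hidden layer of width at most $2d+mq\le5d^3$. Apart from the factor $1/\delta$, its weights are bounded by 2.

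Compose the $L-1$ inverses, merge adjacent affine maps, and multiply by $2^{J-1}$. This gives a depth-$L$ network with $f_0(z)=2^{J-1}s$. Hence $yf_0\ge1$ on $Z$, and
$$\Pi(f_0)\le2^J\delta^{1-L}d^{O(L)}.\tag{3}$$
∎

**Lemma 7 (One ReLU layer on a segment).** Let $J\ge9$ and $\alpha=3/\sqrt J$. Suppose a vector-valued function $H$ on $[-1,1]$ is uniformly within distance $\mathcal E$ of $s\mapsto\varphi(u+sv)$, for some vectors $u,v$. Then $\Delta=\|H(s)-H(-s)\|$ satisfies
$$\mathbb E_s\Delta\le\alpha(\mathbb E_s\Delta^2)^{1/2}+4\mathcal E .$$

**Proof.** For scalars $u,v$ and $0\le s\le1$,
$$|\varphi(u+sv)-\varphi(u-sv)|\le2s\,|\varphi(u+v)-\varphi(u-v)|.$$
To see this, assume $v\ge0$. If $u\ge0$, the left side is at most $2sv$, and $\varphi(u+v)-\varphi(u-v)\ge v$. If $u<0$, the subtracted terms vanish, and convexity gives $\varphi(u+sv)\le s\varphi(u+v)$.

Suppose first that $\mathcal E=0$, and let $\Delta_j$ be the value of $\Delta$ at $|s|=2^{-j}$. Applying the inequality to each coordinate gives $\Delta_j\le2^{1-j}\Delta_0$ for $j\ge1$. Thus $\mathbb E_s\Delta\le3\Delta_0/J$, while $\mathbb E_s\Delta^2\ge\Delta_0^2/J$.

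In general, replacing $H$ by its approximation changes $\Delta$ by at most $2\mathcal E$. The claim follows because $\alpha\le1$. ∎

**Lemma 8 (Slabs contain few copies).** Let $v=(v',v'')\in\mathbb R^{D_{k-1}}\times\mathbb R^m$ with $v'\ne0$. For all $b\in\mathbb R$ and $\theta\ge0$,
$$\mathbb P\big(|b+v^\top A_k(0)|\le\theta\|v'\|\big)\le4q\theta+2(13/16)^m .$$

**Proof.** Assume $\|v'\|=1$, pad $v'$ with zeros to length $d$, and write $t=t^k$. Then
$$b+v^\top A_k(0)=b+\sum_{j=1}^m\big(v'^\top\gamma(t_j)+v_j''t_j\big).$$
Let $i_j=\lfloor qt_j\rfloor$. On the interval $[i_j/q,(i_j+1)/q)$, the $j$th summand has slope $X_j=v'^\top\rho(i_j)+v_j''$. Four-wise independence gives
$$\mathbb EX_j^2=1+v_j''^2,\qquad \mathbb EX_j^4\le3+6v_j''^2+v_j''^4\le3(\mathbb EX_j^2)^2 .$$
By Paley–Zygmund, $\mathbb P(|X_j|\ge1/2)\ge3/16$. The $X_j$ are independent, so some $j$ has $|X_j|\ge1/2$ except with probability $(13/16)^m$.

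Condition on $i_1,\dots,i_m$, take the first such $j$, and condition on the other coordinates of $t$. The sum is now uniform on an arithmetic progression with $2^m$ terms and step at least $\delta/2$. At most $4\theta/\delta+1$ terms lie in $[-\theta,\theta]$. The conditional probability is therefore at most $4q\theta+2^{-m}$. ∎

For a Lipschitz function $G$ on $Q_k$, define its *defect*
$$\operatorname{def}(G)=\min_v\operatorname{Lip}\big(u\mapsto G(u)-v^\top u\big).$$
This is a seminorm that vanishes exactly on affine functions, and $\operatorname{def}(G)\le\operatorname{Lip}(G)$. Put
$$K=4qR+1,\qquad \eta=2(13/16)^m+4qR\delta .$$
Since $\log(16/13)>1/5$ and $m\ge C\log d$, we have $\eta\le e^{-m/5}$.

**Lemma 9 (Passing through one layer).** Let $G$ be a fixed Lipschitz function on $Q_k$, and let $G^+=\delta^{-1}\varphi\circ G\circ A_k$ on $Q_{k-1}$. Then
$$\mathbb E\operatorname{def}(G^+)\le K\operatorname{def}(G)+2\eta\operatorname{Lip}(G).$$
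If $G$ is affine, then $G^+$ is affine with probability at least $1-\eta$.

**Proof.** Write $G(u)=b+v^\top u+E(u)$, where $E(0)=0$ and $\operatorname{Lip}(E)=e:=\operatorname{def}(G)$. Then $\|v\|\le2\operatorname{Lip}(G)$. Split $v=(v',v'')$ as in Lemma 8.

If $G\circ A_k$ does not change sign, then $G^+$ is either $0$ or $\delta^{-1}G\circ A_k$, so $\operatorname{def}(G^+)\le e$. In all cases,
$$\operatorname{def}(G^+)\le\operatorname{Lip}(G^+)\le e+\|v'\| .$$
This proves both claims when $v'=0$.

Suppose $v'\ne0$. A sign change forces $G\circ A_k$ to vanish somewhere, and hence
$$|b+v^\top A_k(0)|\le\delta R\|v'\|+eR .$$
By Lemma 8, this has probability at most $\eta+4qRe/\|v'\|$. Therefore $\mathbb E\operatorname{def}(G^+)\le e+\eta\|v'\|+4qRe$, which is the first claim. Taking $e=0$ in the probability bound gives the second. ∎

**Proof of part (b).** Let $h$ have $L$ hidden layers and $\mathrm{NC1}(h)\le m/C$. For large $C$, this implies $1+\mathrm{NC1}(h)<J/36$.

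For $0\le k\le L-1$, define
$$B_k(u)=A_{L-1}\circ\cdots\circ A_{k+1}(u)+\tau\xi,\qquad u\in Q_k,$$
where the empty composition is the identity. Then $x=B_0(s)$. Let $\Delta=\|h(B_0(s))-h(B_0(-s))\|$.

Given $B_0$ and $|s|$, the sample is one of two equally likely points with opposite labels. Hence
$$\sqrt{\operatorname{Tr}\Sigma_B}\le\tfrac12\mathbb E\Delta,\qquad \operatorname{Tr}\Sigma_W+\operatorname{Tr}\Sigma_B\ge\tfrac14\mathbb E\Delta^2 .$$
It follows that $\mathbb E\Delta^2/(\mathbb E\Delta)^2\le1+\mathrm{NC1}(h)<J/36$, that is,
$$\mathbb E\Delta>2\alpha(\mathbb E\Delta^2)^{1/2}.\tag{4}$$

For a pre-activation $g$ in layer $\ell$, let $G_g=\delta^{1-\ell}g\circ B_{L-\ell}$ on $Q_{L-\ell}$. Then $\operatorname{Lip}(G_g)\le P(g)$, and $G_g$ is affine when $\ell=1$. If $g=b+\sum_ic_i\varphi(g_i)$ is in layer $\ell+1$, homogeneity gives
$$G_g=\text{const}+\sum_ic_i\,\delta^{-1}\varphi\circ G_{g_i}\circ A_{L-\ell}.\tag{5}$$
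The functions $G_{g_i}$ are independent of $A_{L-\ell}$, so Lemma 9 applies conditionally on them.

*Width.* Suppose the network has $N$ neurons. Apply the second claim of Lemma 9 layer by layer, using (5) and a union bound. With probability at least $1-N\eta$, all pre-activations of layer $L$ are affine along $B_0$.

Use Lemma 7 with $\mathcal E=0$ on this event, and Cauchy–Schwarz on its complement. This gives
$$\mathbb E\Delta\le\big(\alpha+\sqrt{N\eta}\big)(\mathbb E\Delta^2)^{1/2}.$$
By (4), $N>\alpha^2/\eta\ge e^{m/10}$.

*Norm.* By (5) and the first claim of Lemma 9, every $g$ in layer $\ell$ satisfies
$$\mathbb E\operatorname{def}(G_g)\le e_\ell P(g),\qquad\text{where } e_1=0,\quad e_{\ell+1}=Ke_\ell+2\eta .$$
In particular, $e_L\le\eta K^{L-1}$.

On $[-1,1]$, the function $h\circ B_0$ is within distance $\mathcal E$ of a function $\varphi(u+sv)$, where
$$\mathcal E^2=\delta^{2(L-1)}\sum_{g\text{ in layer }L}\operatorname{def}(G_g)^2 .$$
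Since $\operatorname{def}(G_g)^2\le P(g)\operatorname{def}(G_g)$, inequality (2) gives
$$\mathbb E\mathcal E\le\delta^{L-1}\sqrt{e_L}\;\Pi(h).$$
On the other hand, averaging Lemma 7 over $B_0$ and using (4) gives
$$4\,\mathbb E\mathcal E\ge\tfrac12\mathbb E\Delta\ge\sqrt{\operatorname{Tr}\Sigma_B}.$$
Thus $\kappa(h)\ge\delta^{1-L}/(4\sqrt{e_L})$. By (3) and $m\ge CL\log d$,
$$\frac{\kappa(h)}{\Pi(f_0)}\ge e^{m/10}\,2^{-J}\,d^{-O(L)}\ge e^{m/20}.$$
∎

## Appendix B. Proof of Theorem 2

**Proof of part (a).** Let
$$\chi(t)=-1+2\big[\varphi(t-\tfrac12)-\varphi(t-\tfrac32)+\varphi(-t-\tfrac12)-\varphi(-t-\tfrac32)\big],$$
and set $f_0(x)=n^{-1/2}\sum_i\chi(x_i'+x_i'')$. This network has $4n$ neurons, $\|W_1\|_F=\sqrt{8n}$ and $\|a\|=4$.

The function $\chi$ equals $-1$ for $|t|\le1/2$ and $1$ for $|t|\ge3/2$. Hence $f_0=S/\sqrt n$ unless $\tau|\xi_i'+\xi_i''|>1/2$ for some $i$. That event has probability at most $2n\,e^{-1/(16\tau^2)}$. ∎

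For part (b), we first isolate one neuron. The next lemma is a robust form of the feasibility condition for exact collapse in [6].

**Lemma 10 (One neuron).** Suppose a three-layer network has $\mathrm{NC1}(h)\le\varepsilon$, with $\varepsilon>0$, and write $\kappa=\kappa(h)$. Then there is a function
$$u(z)=b+\sum_jc_j\varphi(w_j^\top z+b_j),\qquad \sum_j|c_j|\,\|w_j\|\le\kappa,$$
with the following property. For each $\beta\in(0,1)$, all but a fraction $\varepsilon/\beta^2$ of $Z$ is *good*, meaning that
$$|u(z)|\le\beta\ \text{ if }y=+1,\qquad u(z)\ge1-\beta\ \text{ if }y=-1 .$$

**Proof.** For each feature $\varphi(g)$, let $V_g$ and $B_g$ be its within-class and between-class variances. By (2),
$$\sum_g\Big(\frac{V_g}\varepsilon+\frac{P(g)^2}{\kappa^2}\Big)\le2\sum_gB_g .$$
Some $g$ with $B_g>0$ therefore has $V_g\le2\varepsilon B_g$ and $P(g)^2\le2\kappa^2B_g$.

Rescale $g$ so that the class means $\mu_\pm$ of $\varphi(g)$ differ by one. Then $B_g=1/4$, so $V_g\le\varepsilon$ and $P(g)\le\kappa$. The reflection $x''\mapsto-x''$ exchanges the two class distributions. We may thus assume $\mu_+=\mu_-+1\ge1$.

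Fix a value of $\xi$ with $\mathbb E_z\big(\varphi(g(z+\tau\xi))-\mu_y\big)^2\le\varepsilon$, and set $u(z)=\mu_+-g(z+\tau\xi)$. By Markov's inequality, $|\varphi(g)-\mu_y|\le\beta$ outside a fraction $\varepsilon/\beta^2$ of $Z$.

At such a point with $y=+1$, we have $\varphi(g)>0$, so $g=\varphi(g)$ and $|u|\le\beta$. At such a point with $y=-1$, we have $g\le\mu_-+\beta$, so $u\ge1-\beta$. ∎

For $r\in[-1,1]$, let $U_r$ be the law on the cube under which $z''$ is uniform and, independently of $z''$, the votes are independent with mean $r$. The density of $U_r$ with respect to the uniform law $U_0$ has second moment $(1+r^2)^n$. Hence $U_r(E)\le e^{nr^2/2}U_0(E)^{1/2}$ for every event $E$.

If $r\ge2/\sqrt n$, Hoeffding's inequality gives $U_r(S<\sqrt n)\le e^{-nr^2/8}$. Negative $r$ is symmetric. So for $|r|\ge2/\sqrt n$,
$$U_r\big(z\text{ is not a good point of }Z\text{ with label }\operatorname{sign}r\big)\le e^{-nr^2/8}+e^{nr^2/2}\frac{\sqrt\varepsilon}\beta .\tag{6}$$

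We combine a Fourier norm of Barron type [3] with averaging over the votes. The averaging is in the spirit of the polynomial method for symmetric predicates [14].

For a function $F$ on the cube, let $\|F\|_A$ be the infimum of the total variations of complex measures $\nu$ on $\mathbb R^{2n}$ such that $F(z)=\int e^{i\omega^\top z}\,d\nu(\omega)$ on the cube. This norm dominates $\max|F|$ and is submultiplicative, so $\|e^F\|_A\le e^{\|F\|_A}$.

We also use the two-constants theorem [4, Theorem 4.3.7]. Suppose a polynomial $\Phi$ satisfies $|\Phi|\le M_0$ on a Borel part of the boundary of a bounded plane domain, and $|\Phi|\le M_1$ on the rest. Then $|\Phi(\zeta)|\le M_0^\vartheta M_1^{1-\vartheta}$ in the domain, where $\vartheta$ is the harmonic measure of that part seen from $\zeta$.

**Lemma 11 (Analytic dependence on the bias).** For any number of pairs, the following hold.

(i) The function $\Phi_F(r)=\mathbb E_{U_r}F$ is a polynomial in $r$, and $|\Phi_F(\zeta)|\le\|F\|_A$ for complex $|\zeta|\le1$.

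(ii) If $F$ is real and $-1/4\le r\le1/4$, then
$$\Big|\frac d{dr}\mathbb E_{U_r}e^{-F^2/2}\Big|\le7(1+\|F\|_A).$$

**Proof.** For $F(z)=e^{i\omega^\top z}$, direct computation gives
$$\Phi_F(\zeta)=\prod_j\big(\cos\omega_j'\cos\omega_j''-\zeta\sin\omega_j'\sin\omega_j''\big).$$
Each factor has modulus at most one when $|\zeta|\le1$. Integrating against $\nu$ proves (i).

For (ii), let $M=\|F\|_A$, $t\in\mathbb R$ and $\Phi=\Phi_{\exp(itF)}$. Then $|\Phi|\le e^{|t|M}$ on the unit disc and $|\Phi|\le1$ on $[-1,1]$. In the upper half-disc, the harmonic measure of the arc is
$$\frac2\pi\arg\frac{1+\zeta}{1-\zeta}=\frac2\pi\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2}.$$
This is at most $2\operatorname{Im}\zeta$ when $|\zeta|\le1/2$. The lower half-disc is symmetric, so
$$|\Phi(\zeta)|\le e^{2|t|M|\operatorname{Im}\zeta|}\qquad\text{for }|\zeta|\le1/2 .$$
Cauchy's estimate on the circle of radius $1/(4+4|t|M)$ about $r$ gives $|\Phi'(r)|\le4\sqrt e\,(1+|t|M)$. Now average over $t\sim\mathcal N(0,1)$, using $\mathbb E_te^{itF}=e^{-F^2/2}$. ∎

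**Proof of the first bound in part (b).** The idea is to take a second difference of $u$. It still detects the class boundary, but it has a much smaller Fourier norm.

Take $\beta=1/20$, $p=8/\sqrt n$ and $r\in\{p,3p\}$. Place each index independently in $I_1$, $I_2$ or $I_0$, with probabilities $p$, $p$ and $1-2p$. Draw $z''$ uniformly, and give the indices in $I_0$ independent votes of mean $r/(1-2p)$.

For $s,s'\in\{\pm1\}$, let $z^{ss'}$ be the point with these data, with vote $s$ on $I_1$ and vote $s'$ on $I_2$. Its law is $U_{r+p(s+s')}$. Define
$$D=\sum_{s,s'}ss'\,u(z^{ss'}).$$

The four biases are $5p,3p,3p,p$ when $r=3p$, and $3p,p,p,-p$ when $r=p$. By (6), all four points are good and labeled by the signs of their biases, except with probability
$$4e^{-8}+80e^{800}\sqrt\varepsilon\le1/100,$$
provided $c$ is small. Outside this event, $|D|\le0.2$ if $r=3p$, and $D\ge0.8$ if $r=p$. Therefore
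$$\mathbb E_{r=3p}\,e^{-D^2/2}-\mathbb E_{r=p}\,e^{-D^2/2}\ge0.99e^{-0.02}-e^{-0.32}-0.01>\tfrac15 .\tag{7}$$

Now condition on $I_1$, $I_2$ and $(z_i'')_{i\in I_1\cup I_2}$. The law of these variables does not depend on $r$, and $D$ becomes a function of the pairs in $I_0$.

Consider a neuron of $u$ with weight $w=(w',w'')$, and let $\theta_k=\sum_{i\in I_k}w_i'z_i''$ for $k=1,2$. Apart from its outer coefficient, this neuron contributes
$$\sum_{s,s'}ss'\varphi(t+s\theta_1+s'\theta_2)=\pm\big(\mathbf 1_{[-|\theta_1|,|\theta_1|]}*\mathbf 1_{[-|\theta_2|,|\theta_2|]}\big)(t),$$
where $t$ is an affine function of the pairs in $I_0$. By Cauchy–Schwarz and Plancherel, its $A$-norm is at most $2\sqrt{|\theta_1\theta_2|}\le|\theta_1|+|\theta_2|$.

Since $\mathbb E\theta_k^2=p\|w'\|^2$, summing over the neurons gives
$$\mathbb E\|D\|_A\le2\sqrt p\,\kappa .$$

For large $n$, the two values of $r/(1-2p)$ lie in $[0,1/4]$ and differ by at most $3p$. Apply Lemma 11(ii) conditionally, average, and compare with (7):
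$$\tfrac15\le21p\,(1+2\sqrt p\,\kappa).$$
Once $21p\le1/10$, this gives $\kappa\ge p^{-3/2}/420\ge c\,d^{3/4}$. ∎

**Proof of the second bound in part (b).** By increasing $\varepsilon$ if necessary, assume $\varepsilon\ge e^{-n/2}$. Take $\beta=\varepsilon^{1/4}$ and define $p>0$ by $np^2=\frac1{16}\log(1/\varepsilon)$. For small $c$, we have $2/\sqrt n\le p\le1/4$.

For $p\le|r|\le2p$, the right side of (6) is at most $\varepsilon^{1/128}+\varepsilon^{1/8}\le2\varepsilon^{1/128}$. With $M=\max\{1,\|u\|_A\}$, it follows that
$$|\Phi_u(r)|\le3M\varepsilon^{1/128}\quad\text{for }p\le r\le2p,\qquad \Phi_u(-p)\ge1-5M\varepsilon^{1/128}.$$

Apply the two-constants theorem in the disc $|\zeta|<4p$ slit along $[p,2p]$, using Lemma 11(i) on the circle. By scaling, the harmonic measure of the slit seen from $-p$ is an absolute constant $\vartheta\in(0,1)$. Thus
$$1-5M\varepsilon^{1/128}\le M(3\varepsilon^{1/128})^\vartheta,\qquad\text{so}\qquad M\ge\tfrac18\varepsilon^{-\vartheta/128}.\tag{8}$$

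It remains to bound $M$ in terms of $\kappa$. On the cube, $|w^\top z|\le T:=\sqrt d\,\|w\|$. Clipping a neuron's bias to $[-T,T]$ changes its output on the cube only by a constant.

On $[-2T,2T]$, the function $\varphi(t)$ equals $\max\{0,2T-|t-2T|\}$. This is a translate of a positive-definite function of height $2T$, so its Fourier measure has total variation $2T$.

Hence $u$ is a constant plus a function of $A$-norm at most $2\sqrt d\,\kappa$. A good point with label $+1$ exists, and $|u|\le1$ there. The constant is therefore at most $1+2\sqrt d\,\kappa$ in modulus. Since $\kappa\ge1$ by the first bound, we get $M\le5\sqrt d\,\kappa$. Together with (8), this proves the claim. ∎

## Appendix C. Proofs of Proposition 4 and Corollary 6

**Proof of Proposition 4.** The first new layer has weight rows $\mp a^\top$, and the second has weight matrix $-I_2$. Hence $\Pi(h)=2\Pi(f)$.

Let $e_{+1}=(1,0)$ and $e_{-1}=(0,1)$. We have $h\in[0,1]^2$ everywhere, and $h=e_y$ whenever $yf\ge1$. Therefore
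$$\operatorname{Tr}\Sigma_W\le\mathbb E\|h-e_y\|^2\le2p,\qquad \|\mathbb E[yh]\|\ge\frac1{\sqrt2}-\sqrt2\,p\ge\frac1{2\sqrt2}.$$
Both bounds follow. ∎

**Proof of Corollary 6.** The network
$$f_1=\varphi(f_0+1)-\varphi(f_0-1)-1$$
fits in the architecture. It satisfies $\Pi(f_1)=2\Pi(f_0)$ and $|f_1|\le1$, and it equals $y$ whenever $yf_0\ge1$.

Suppose a minimizer $f$ has NC1 at most the stated threshold. Then $\Sigma_B\ne0$, so its penalty is positive. Theorem 1 or Theorem 2 gives $\kappa(h)>\Pi(f_1)$.

Let $M=\mathbb E[yf]$. By Jensen's inequality, the loss of $f$ is at least $\psi(M)$. If $M=0$, the zero network has a smaller objective, so $M\ne0$.

If $\tau=0$, the network $Mf_1$ has loss exactly $\psi(M)$. By (1), $\Pi(Mf_1)<\Pi(f)$. After rescaling its layers, it has a smaller penalty than $f$, which is a contradiction.

Finally, consider the XOR vote with $\tau>0$ and the logistic loss, which is nonnegative and 1-Lipschitz. The loss of $Mf_1$ is at most $\psi(M)+2|M|p_\tau$. Comparing $f$ with the rescaled $Mf_1$ and with the zero network gives, respectively,
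$$3\lambda|M|^{2/3}\big(\kappa(h)^{2/3}-(16\sqrt d)^{2/3}\big)\le2|M|p_\tau,\qquad 3\lambda\big(|M|\kappa(h)\big)^{2/3}\le\log2 .$$
For large $d$, Theorem 2 shows that $\kappa(h)^{2/3}-(16\sqrt d)^{2/3}\ge1$. Hence $\lambda/p_\tau\le|M|^{1/3}\le\lambda^{-1/2}$, which contradicts $\lambda>p_\tau^{2/3}$. ∎
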